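# Exact eigenvector correlations in Girko's ensemble of non-Hermitian Gaussian random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlations between left and right eigenvectors are calculated exactly for Girko's (complex elliptic Ginibre) ensemble, for every matrix size $N$ and every $-1<\tau<1$. The result covers the off-diagonal overlap density of Chalker and Mehlig. More generally, it covers all products of traces that are linear in each of $r$ spectral projections and $r$ adjoint projections, with $k$ distinct eigenvalues held fixed. These are given by one determinant of order $k+2r$, whose entries are commuting $r!\times r!$ matrices. Three large-$N$ limits are deduced. In the interior of the ellipse, for $N(1-\tau^2)\gg\log N$, the perturbative formula of Mehlig and Chalker is proved with a corrected prefactor, and is extended to all $r$ and to microscopic distances. At weak non-Hermiticity, explicit limits are obtained in the bulk ($1-\tau$ of order $N^{-1}$) and at the edge ($1-\tau$ of order $N^{-1/3}$).

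## I. Introduction

The eigenvalues of a non-normal matrix do not determine its response to perturbations, or the transients in the evolution that it generates. Both depend on scalar products of eigenvectors. For random matrices, Chalker and Mehlig [1,2] introduced the overlaps

$$O_{\alpha\beta}=\langle L_\alpha|L_\beta\rangle\langle R_\beta|R_\alpha\rangle$$

and studied their diagonal and off-diagonal densities, $O(z)$ and $O(z_1,z_2)$. For Ginibre's ensemble they expressed both exactly as determinants whose order grows with $N$. For Girko's ensemble, which joins Ginibre's ($\tau=0$) to the Gaussian unitary ensemble ($\tau=1$), they found $O(z_1,z_2)$ by summing diagrams. That calculation is restricted to leading order in $N$, fixed $\tau$ and well-separated points.

The case $\tau=0$ has since been studied in depth. The distribution of $O_{\alpha\alpha}$ was found by Bourgade and Dubach [3] and by Fyodorov [4], and Osman proved it to be universal [5]. Ref. [3] also gives the bulk asymptotics of the conditional means of $O_{12}$, $|O_{12}|^2$ and $O_{11}O_{22}$. Akemann, Tribe, Tsareas and Zaboronski [6] obtained finite-$N$ determinantal formulae for a single overlap with any number of eigenvalues fixed, and Noda [7] extended them to the induced ensemble. Crawford and Rosenthal [8] treated correlators of higher order at macroscopic separations.

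Less is known for $\tau\neq0$, where rotational symmetry is lost. The diagrammatic method was developed further in Ref. [9]. Crumpton, Fyodorov and Würfel [10] calculated $O(z)$ exactly, together with its bulk limits, and the edge was treated in Ref. [11]. Off-diagonal overlaps are among the open problems listed in Ref. [10]. To my knowledge, the literature contains no closed formula for $O(z_1,z_2)$ at $\tau\ne0$, either for finite $N$ or in the weakly non-Hermitian regimes of Refs. [12,13].

This paper gives such formulae, and their extension to multilinear correlators of every order. The main result, Theorem 1, holds for all $N$ and all $-1<\tau<1$. It expresses these correlators through a determinant whose order does not depend on $N$.

The calculation has three steps, and the first two rest on known ideas. The integral over the triangular part of the Schur form is done with the transfer matrices of Eynard and Prats Ferrer [14]. These are then expressed through Gaudin Hamiltonians and a Calogero–Moser pair of matrices, a connection familiar from Refs. [15,16]. Both steps are proved here in the form needed. The third step is the main new ingredient: an exact evaluation of the resulting eigenvalue integral. It works because the commutator of the Calogero–Moser pair cancels the scalar part of the commutator of two truncated oscillator matrices. Determinantal formulae for the simplest mixed correlator of the Hermitian two-matrix model [17] are related in spirit.

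Section II fixes the notation. Section III contains the exact calculation, and Sec. IV the large-$N$ limits. Special cases are written out and compared with earlier work in Sec. V. Section VI concludes.

## II. Formulation of the problem

### A. The ensemble and its eigenvalues

Let $-1<\tau<1$ and $s=1-\tau^2$. Girko's ensemble consists of complex $N\times N$ matrices $J$ with density proportional to

$$\exp\left[-s^{-1}\left(\operatorname{Tr}JJ^\dagger-\tau\operatorname{Re}\operatorname{Tr}J^2\right)\right].\tag{1}$$

Thus $\langle|J_{mn}|^2\rangle=1$ and $\langle J_{mn}J_{nm}\rangle=\tau$. The joint density of the eigenvalues is

$$\frac{|\Delta(\lambda)|^2}{N!\prod_{m<N}m!}\prod_{l=1}^NW(\lambda_l),\qquad W(z)=\frac{e^{-(|z|^2-\tau\operatorname{Re}z^2)/s}}{\pi\sqrt s},\tag{2}$$

where $\Delta$ is the Vandermonde determinant. The Hermite polynomials defined by $p_0=1$ and $p_{m+1}=zp_m-\tau mp_{m-1}$ satisfy $p_m'=mp_{m-1}$ and

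$$\int p_m(z)\,p_n(\bar z)\,W(z)\,d^2z=m!\,\delta_{mn}$$

(see [12]). Put

$$K(u,v)=\sum_{m<N}\frac{p_m(u)p_m(v)}{m!},\qquad f=(f_1,f_2)=\frac{(\tau p_{N-1},\ p_N)}{\sqrt{(N-1)!}}.\tag{3}$$

### B. Densities of eigenvector overlaps

The eigenvectors are normalized by $\langle L_\alpha|R_\beta\rangle=\delta_{\alpha\beta}$. Fix $1\le r\le k\le N$ and two lists $(i_1,\dots,i_r)$ and $(j_1,\dots,j_r)$ drawn from $\{1,\dots,k\}$. Neither list has repetitions, but the two may share elements.

Given distinct labels $\alpha_1,\dots,\alpha_k$, abbreviate $L_{\alpha_i}$ and $R_{\alpha_i}$ to $L_i$ and $R_i$. For permutations $\mu,\nu$ of $\{1,\dots,r\}$ define

$$\mathcal O_{\mu\nu}=\prod_{a=1}^r\langle L_{i_a}|L_{j_{\mu(a)}}\rangle\langle R_{j_{\nu(a)}}|R_{i_a}\rangle,$$

$$\mathbf O_{\mu\nu}(z_1,\dots,z_k)=\Big\langle\sum_{\alpha_1,\dots,\alpha_k\ \rm distinct}\mathcal O_{\mu\nu}\prod_{l=1}^k\delta(z_l-\lambda_{\alpha_l})\Big\rangle.\tag{4}$$

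The object of study is the $r!\times r!$ matrix $\mathbf O$, at distinct points $z_l$.

For $r=k=1$ it is $O(z)$. For $r=1$, $k=2$, $i_1=1$, $j_1=2$ it is $O(z_1,z_2)$. For $r=k=2$ its diagonal entries are the densities of $O_{11}O_{22}$ and $|O_{12}|^2$. In general, consider a product of traces in which each projection $|R_\alpha\rangle\langle L_\alpha|$ and each adjoint projection occurs at most once. By biorthogonality it equals $0$, $1$ or one of the $\mathcal O_{\mu\nu}$.

### C. Commuting matrices and a bordered determinant

Set $x_a=z_{i_a}$ and $y_a=\bar z_{j_a}$, and let

$$q(u)=\prod_a(u-x_a),\qquad\tilde q(v)=\prod_a(v-y_a),\qquad\chi(u)=\prod_{l=1}^k(u-z_l).$$

On functions $F(\mu)$ of a permutation, let $D_a$ be multiplication by $y_{\mu(a)}$, and let a permutation $\sigma$ act by $(\sigma F)(\mu)=F(\mu\sigma)$. Write $\sigma_{ab}$ for a transposition. The Gaudin Hamiltonians

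$$H_a=D_a+s\sum_{b\ne a}\frac{\sigma_{ab}}{x_a-x_b}\tag{5}$$

commute with each other, as a consequence of $[\sigma_{ab},D_a+D_b]=0$ and $[\sigma_{ab},\sigma_{ac}+\sigma_{bc}]=0$.

Define $r\times r$ matrices over the commutative algebra generated by the $H_a$:

$$X=\operatorname{diag}(x_a),\qquad Y_{aa}=H_a,\qquad Y_{ab}=\frac s{x_a-x_b}\quad(a\neq b).$$

If $\mathbf 1$ denotes the column of $r$ ones, then

$$[X,Y]=s(\mathbf 1\mathbf 1^T-1).\tag{6}$$

Determinants and adjugates involving $Y$ are always taken in this algebra. Put

$$\xi(u)=\operatorname{adj}(u-X)\mathbf 1,\qquad\eta(v)=\mathbf 1^T\operatorname{adj}(v-Y),\qquad\Theta(u,v)=q(u)\tilde q(v)-s\,\eta(v)\xi(u).$$

For any kernel $K$, pair of functions $f$ and $2r\times2r$ matrix $\Gamma$, let

$$\mathcal D[K,f,\Gamma]=\det\begin{pmatrix}\Theta(z_i,\bar z_j)K(z_i,\bar z_j)&\overline{f_1(z_j)}\,\eta(\bar z_j)&\overline{f_2(z_j)}\,\eta(\bar z_j)\\ f_1(z_i)\,\xi(z_i)&\Gamma_{11}&\Gamma_{12}\\ f_2(z_i)\,\xi(z_i)&\Gamma_{21}&\Gamma_{22}\end{pmatrix}.\tag{7}$$

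Here $j$ labels the first $k$ rows and $i$ the first $k$ columns. For a numerical $2\times2$ matrix $U$,

$$\mathcal D[K,Uf,U\Gamma U^\dagger]=|\det U|^{2r}\,\mathcal D[K,f,\Gamma].\tag{8}$$

Finally, define the $r!\times r!$ matrices

$$\Omega_{\mu\nu}(u,v)=\prod_{a=1}^r\left[s+(u-x_a)(v-y_{\mu(a)})\,\delta_{\mu(a)\nu(a)}\right],\qquad M(u,v)=\frac{\Omega(u,v)}{q(u)\tilde q(v)},$$

$$\mathbf F=\frac1{(-s)^r\,\Upsilon^2}\prod_{l=1}^k\Omega(z_l,\bar z_l),\qquad\text{where}\quad\Upsilon=\prod_{a=1}^r\chi'(z_{i_a})\overline{\chi'(z_{j_a})}.\tag{9}$$

For $r=1$ everything is scalar: $X=x_1$, $Y=y_1$ and $\xi=\eta=1$, while $\Omega$ and $\Theta$ equal $(u-x_1)(v-y_1)\pm s$, respectively.

## III. Exact calculation

This section establishes the following result.

**Theorem 1.** *For $-1<\tau<1$, $1\le r\le k\le N$ and distinct $z_1,\dots,z_k$,*

$$\mathbf O=\mathbf F\ \mathcal D[K,f,\Gamma]\prod_{l=1}^kW(z_l),\qquad\Gamma=\begin{pmatrix}1&(X-\tau Y)/s\\(Y-\tau X)/s&N\end{pmatrix},\tag{10}$$

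*where $K$ and $f$ are given by Eq. (3).*

### A. Change of basis and integration on the triangular part

Bring $J$ to upper triangular form $T$ by a unitary transformation. This leaves $\mathcal O$ unchanged. The Jacobian depends only on the eigenvalues [2], and so does $\operatorname{Tr}J^2$. Hence the entries above the diagonal are independent complex Gaussians of variance $s$, independent of the eigenvalues. Their average is denoted by $\langle\cdots\rangle_T$.

**Lemma 1** (cf. [14]). *Let $\lambda_{\alpha_l}=z_l$ for $l\le k$, and let $\chi_N$ be the characteristic polynomial of $J$. Then*

$$s^r\langle\mathcal O\rangle_T\prod_a\chi_N'(z_{i_a})\overline{\chi_N'(z_{j_a})}=\Omega(\lambda_N,\bar\lambda_N)\cdots\Omega(\lambda_1,\bar\lambda_1).\tag{11}$$

*Proof.* For the moment let $x_a$ and $y_a$ be free variables, and put $G_a=(x_a-T)^{-1}$ and $\tilde G_b=(y_b-T^\dagger)^{-1}$. For a set $V\subset\{1,\dots,r\}$ on which $\mu=\nu$, define

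$$\Phi^V_{\mu\nu}(T)=\sum_{(m_a)_{a\notin V}}\ \prod_{a\notin V}s\,(G_a\tilde G_{\mu(a)})_{m_a,\,m_{\nu^{-1}\mu(a)}}.$$

Let $\Phi_{\mu\nu}$ be the sum of $\Phi^V_{\mu\nu}$ over all such $V$. For a matrix of size zero, $\Phi_{\mu\nu}=\delta_{\mu\nu}$.

Write $T=\begin{pmatrix}T'&\mathbf t\\0&\lambda\end{pmatrix}$, and let $e$ be the last unit vector. With primes referring to $T'$,

$$G_a\tilde G_b=G_a'\tilde G_b'+\frac{(G'_a\mathbf t+e)(\mathbf t^\dagger\tilde G_b'+e^\dagger)}{(x_a-\lambda)(y_b-\bar\lambda)}.$$

Expand $\Phi^V_{\mu\nu}$. Let $S$ be the set of $a$ for which the second term is chosen, and $S_0\subset S$ the set for which $e$ is chosen in its left factor. Since $e$ is orthogonal to the space on which $T'$ acts, a contribution survives only if $e^\dagger$ is chosen exactly for $b\in\nu(S_0)$.

Wick's theorem pairs the remaining $a\in S\setminus S_0$ with the $b\in\mu(S)\setminus\nu(S_0)$, and each pair gives $sG'_a\tilde G'_b$. Extend the pairing by $\nu$ on $S_0$ and by $\mu$ outside $S$. This defines a permutation $\mu'$, and the contribution is

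$$\Phi_{\mu'\nu}^{V\cup S_0}(T')\prod_{a\in S}\frac s{(x_a-\lambda)(y_{\mu(a)}-\bar\lambda)}.$$

Given $S$ and a permutation $\mu'$ equal to $\mu$ outside $S$, the set $V\cup S_0$ runs once through all sets on which $\mu'=\nu$. Summing on $S$ shows that the average of $\Phi(T)$ on $\mathbf t$ is $M(\lambda,\bar\lambda)\Phi(T')$. By induction,

$$\langle\Phi\rangle_T=M(\lambda_N,\bar\lambda_N)\cdots M(\lambda_1,\bar\lambda_1).$$

Multiply by $\prod_a\det(x_a-T)\det(y_a-T^\dagger)$, and let $x_a\to z_{i_a}$ and $y_a\to\bar z_{j_a}$. Terms with $V\ne\emptyset$ vanish. The remaining term gives (11), because $\operatorname{adj}(\lambda_\alpha-T)=\chi_N'(\lambda_\alpha)|R_\alpha\rangle\langle L_\alpha|$. ∎

The last identity also shows that (4) converges absolutely at distinct $z_l$. The adjugates are polynomials in $T$, and $|\Delta|^2$ cancels every denominator containing one of the other eigenvalues.

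### B. Structure of the transfer matrix

**Lemma 2.** *One has $\det(v-Y)=\tilde q(v)$ and*

$$M(u,v)=1+s\,\mathbf 1^T(u-X)^{-1}(v-Y)^{-1}\mathbf 1.\tag{12}$$

*In particular, the matrices $\Omega(u,v)$ commute with each other and with the $H_a$.*

*Proof.* First we check that $[M,H_a]=0$. By translating the $x_a$ and the $y_a$, we may take $u=v=0$. For a set $S$, let $x_S=\prod_{a\in S}x_a$ and $D_S=\prod_{a\in S}D_a$, and let $\mathcal P_S$ be the sum of all permutations of $S$. Then

$$M=\sum_Sx_S^{-1}Z_S,\qquad Z_S=s^{|S|}D_S^{-1}\mathcal P_S.$$

Conjugation by $\sigma_{ab}$ exchanges $a$ and $b$ in the index of $Z_S$. Therefore

$$[M,\sigma_{ab}]=-(x_a-x_b)\sum_{S\ni a,b}x_S^{-1}[Z_{S\setminus b},\sigma_{ab}].$$

Since $D_S$ commutes with permutations of $S$, it follows that

$$[M,H_a]=\sum_{S\ni a}s^{|S|}x_S^{-1}D_S^{-1}\Big([\mathcal P_S,D_a]-\sum_{b\in S\setminus a}[D_b\mathcal P_{S\setminus b},\sigma_{ab}]\Big).$$

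Now $[D_b\mathcal P_{S\setminus b},\sigma_{ab}]=[\sigma_{ab},D_a\mathcal P_{S\setminus a}]$. Moreover, $\mathcal P_S$ is the product of $1+\sum_{b\in S\setminus a}\sigma_{ab}$ and $\mathcal P_{S\setminus a}$ in either order. Hence each bracket vanishes.

Next let $\varepsilon(\mu)=\operatorname{sgn}\mu$. Since $\mathcal P_S\varepsilon=0$ for $|S|\ge2$,

$$M(u,v)\varepsilon=\Big[1+s\sum_a(u-x_a)^{-1}(v-D_a)^{-1}\Big]\varepsilon.$$

From $\sigma_{ab}D_a^n\varepsilon=-D_b^n\varepsilon$ one finds $\sum_bY_{ab}D_b^n\varepsilon=D_a^{n+1}\varepsilon$. By induction, $(Y^n\mathbf 1)_a\varepsilon=D_a^n\varepsilon$. Thus the two sides of (12) agree on $\varepsilon$ for large $v$, and every component of $\tilde q(Y)\mathbf 1$ annihilates $\varepsilon$.

Now regard $s$ as a free parameter. At $s=0$ the $H_a$ generate all diagonal matrices. So $\varepsilon$ is cyclic for them, and some linear combination of them has simple spectrum. Both properties persist for small $s$. A matrix that commutes with the $H_a$ and annihilates $\varepsilon$ is then zero, which gives (12) and $\tilde q(Y)\mathbf 1=0$.

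On each joint eigenvector of the $H_a$, the matrix $Y$ is close to a diagonal matrix with distinct entries. Hence $\mathbf 1$ is cyclic for $Y$, and $\det(v-Y)=\tilde q(v)$. When written with adjugates, both identities are polynomial in $s$, so they hold for all $s$. ∎

### C. Calculation of the eigenvalue averages

Equations (2), (4) and (11) give

$$\mathbf O=\frac{\mathcal I}{s^r\Upsilon}\prod_{l=1}^kW(z_l)\,\Omega(z_l,\bar z_l),$$

where

$$\mathcal I=\frac{|\Delta(z)|^2}{(N-k)!\prod_{m<N}m!}\int|\Delta(\lambda)|^2\prod_{l=1}^{N-k}|\chi(\lambda_l)|^2M(\lambda_l,\bar\lambda_l)W(\lambda_l)\,d^2\lambda_l.$$

Theorem 1 therefore follows from

$$\mathcal I=(-1)^r\,\mathcal D[K,f,\Gamma]/\Upsilon.\tag{13}$$

Both sides of (13) are continuous at distinct $z_l$, so it is enough to treat a dense set of configurations. Up to a common factor, a dilation $z\to tz$ acts on the $H_a$ as $s\to s/t^2$. The discriminant of a suitable linear combination of the $H_a$ is a non-zero polynomial in $s$. We may therefore assume that the $H_a$ are simultaneously diagonalizable, and also that $p_N(z_l)\neq0$ for all $l$.

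Restrict to a joint eigenvector. Then $Y$ is a numerical matrix satisfying (6), with eigenvalues $y_a$, and $M$ is the scalar (12). We proceed in three steps.

#### 1. Reduction to a bordered matrix

Let $\mathbf p(u)$ be the column with entries $p_m(u)/\sqrt{m!}$, $0\le m<N$, and let $e$ be the last unit vector of $\mathbb C^N$. Let $\mathsf a$ be the $N\times N$ matrix whose only non-zero entries are $\mathsf a_{m,m+1}=\sqrt{m+1}$, and put $Q=\mathsf a+\tau\mathsf a^T$. Then $\det(u-Q)=p_N(u)$, and

$$Q\mathbf p(u)=u\mathbf p(u)-f_2(u)e,\qquad[Q,Q^T]=s(1-Nee^T),\qquad Q^Te=\tau Qe.\tag{14}$$

On $\mathbb C^N\otimes\mathbb C^r$ define the invertible matrices

$$A=Q\otimes1-1\otimes X,\qquad B=Q^T\otimes1-1\otimes Y.$$

Let $\iota=1\otimes\mathbf 1$, an $Nr\times N$ matrix. From now on $e$ stands for $e\otimes1$, an $Nr\times r$ matrix. Put

$$\mathsf L=\iota^TA^{-1},\qquad\mathsf R=B^{-1}\iota,\qquad g=-A^{-1}e,\qquad h=-e^TB^{-1}.$$

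Represent polynomials $P_1$ and $P_2$ of degree less than $N$ by their coefficients in the basis $\mathbf p$, as a row and a column respectively. Suppose that $q$ divides $P_1$ and $\tilde q$ divides $P_2$. By (14), the polynomial vectors $P_1(u)\mathbf 1^T(u-X)^{-1}$ and $(v-Y)^{-1}\mathbf 1P_2(v)$ have coefficients $P_1\mathsf L$ and $\mathsf RP_2$. Hence

$$\int P_1(\lambda)P_2(\bar\lambda)M(\lambda,\bar\lambda)W(\lambda)\,d^2\lambda=P_1(1+s\mathsf L\mathsf R)P_2.\tag{15}$$

Let $\mathsf P$ have columns $\mathbf p(z_i)$, and let $\tilde{\mathsf P}$ have rows $\mathbf p(\bar z_j)^T$. Then

$$\mathcal I=(-1)^k\det\begin{pmatrix}1+s\mathsf L\mathsf R&\mathsf P\\\tilde{\mathsf P}&0\end{pmatrix}.\tag{16}$$

To see this, pass to the monic basis $1,\dots,u^{k-1},\chi,u\chi,\dots,u^{N-k-1}\chi$ on the left, and to the basis with conjugate coefficients on the right. This multiplies the determinant by $\prod_{m<N}m!$. The borders become Vandermonde matrices padded with zeros. What remains is $|\Delta(z)|^2$ times the Gram determinant of (15) on the multiples of $\chi$. By Andréief's identity, that Gram determinant is the integral in $\mathcal I$ divided by $(N-k)!$.

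Reordering the $z_i$, or the $\bar z_j$, changes (7) and (16) by the same sign. We may thus list them as $u_1,\dots,u_k$ and $v_1,\dots,v_k$, with $u_a=x_a$ and $v_a=y_a$ for $a\le r$. Denote the last $k-r$ columns of $\mathsf P$ by $\mathsf P_0$, and the last $k-r$ rows of $\tilde{\mathsf P}$ by $\tilde{\mathsf P}_0$.

Let $\Pi_a$ be the spectral projections of $Y$. Since $\operatorname{Tr}\Pi_a[X,Y]=0$, Eq. (6) gives $\mathbf 1^T\Pi_a\mathbf 1=1$. The matrix $\mathsf C$ with columns $\Pi_a\mathbf 1$ is therefore invertible, and its inverse has rows $\mathbf 1^T\Pi_a=\eta(y_a)/\tilde q'(y_a)$.

By (14), the first $r$ columns of $\mathsf P$ form the matrix $-\mathsf Le\,f_2(X)$. The first $r$ rows of $\tilde{\mathsf P}$ form $-\operatorname{diag}(f_2(y_a))\,\mathsf C^{-1}e^T\mathsf R$. Thus the borders in (16) can be replaced by

$$\mathsf V=(\mathsf Le,\ \mathsf P_0),\qquad\tilde{\mathsf V}=\begin{pmatrix}e^T\mathsf R\\\tilde{\mathsf P}_0\end{pmatrix},$$

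at the cost of the factor

$$\Psi=\frac1{\det\mathsf C}\prod_af_2(x_a)f_2(y_a).$$

#### 2. Use of the commutation relation

Subtracting multiples of the border replaces $\mathsf L\mathsf R$ by $\mathsf L(1-ee^T)\mathsf R=\mathsf L'\mathsf R'$. Here $\mathsf L'$ consists of the $(N-1)r$ columns of $\mathsf L$ other than $\mathsf Le$, and $\mathsf R'$ of the corresponding rows of $\mathsf R$. Evaluate

$$\det\begin{pmatrix}1&\mathsf L'&\mathsf V\\\mathsf R'&-1/s&0\\\tilde{\mathsf V}&0&0\end{pmatrix}$$

in two ways, by eliminating either the first or the second diagonal block. With $K_0=\tilde{\mathsf P}_0\mathsf P_0$, this gives

$$\mathcal I=\Psi s^{-r}\det\begin{pmatrix}1-ee^T+s\mathsf R\mathsf L&\mathsf R\mathsf P_0\\s\tilde{\mathsf P}_0\mathsf L&K_0\end{pmatrix}.\tag{17}$$

Write $X_\tau=X-\tau Y$ and $Y_\tau=Y-\tau X$. The scalar parts of the commutators in (6) and (14) cancel, so that

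$$BA+s\iota\iota^T=AB+sNee^T.\tag{18}$$

The last relation in (14) gives

$$Be=\tau Ae-eY_\tau,\qquad e^TA=\tau e^TB-X_\tau e^T.$$

The upper left block in (17) is consequently

$$B^{-1}\left(AB+sNee^T-Bee^TA\right)A^{-1}=B^{-1}A\,\Lambda\,BA^{-1},$$

where

$$\Lambda=1+sNgh-(\tau e+gY_\tau)(\tau e^T+X_\tau h).\tag{19}$$

Multiply the first block row of (17) on the left by $A^{-1}B$, and the first block column on the right by $AB^{-1}$. The determinant is unchanged. With $\hat g=A^{-1}\iota\mathsf P_0$ and $\hat h=\tilde{\mathsf P}_0\iota^TB^{-1}$, we obtain

$$\mathcal I=\Psi s^{-r}\det\begin{pmatrix}\Lambda&\hat g\\s\hat h&K_0\end{pmatrix}.\tag{20}$$

#### 3. Identification of the determinant

The first relation in (14), together with $(u-X)\xi(u)=q(u)\mathbf 1$ and its analogue for $\eta$, gives

$$\begin{aligned}\mathbf p(u)\otimes\xi(u)&=q(u)\,A^{-1}\iota\mathbf p(u)+f_2(u)\,g\,\xi(u),\\ \mathbf p(v)^T\otimes\eta(v)&=\tilde q(v)\,\mathbf p(v)^T\iota^TB^{-1}+f_2(v)\,\eta(v)\,h.\end{aligned}\tag{21}$$

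The entries of (7) can be written in terms of these vectors:

$$\Theta K=q\tilde qK-s(\mathbf p^T\otimes\eta)(\mathbf p\otimes\xi),\qquad f_1\xi=\tau e^T(\mathbf p\otimes\xi),\qquad f_1\eta=\tau(\mathbf p^T\otimes\eta)e.$$

Insert (21). Since $q(x_a)=0$, the first $r$ columns share a right factor, namely the $r\times r$ matrix with columns $f_2(x_a)\xi(x_a)$. Extract it, and use these columns to remove the term containing $g$ from the columns $r<l\le k$. Each of the latter then has a factor $q(u_l)$. Treat the rows in the same way. The extracted factors multiply to

$$\Psi\prod_{a\le r}q'(x_a)\tilde q'(y_a)\prod_{l>r}q(u_l)\tilde q(v_l)=\Psi\Upsilon.$$

Listing the rows and columns with $r<l\le k$ first, we find

$$\mathcal D[K,f,\Gamma]=\Psi\Upsilon\det\begin{pmatrix}K_0-s\hat h\hat g&-s\hat hg&\tau\hat he&0\\-sh\hat g&-shg&\tau he&1\\\tau e^T\hat g&\tau e^Tg&1&X_\tau/s\\0&1&Y_\tau/s&N\end{pmatrix}.\tag{22}$$

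Since $s+\tau^2=1$, the matrix in (22) is the Schur complement of the first block in

$$\begin{pmatrix}1&\hat g&\mathsf g\\s\hat h&K_0&0\\s\mathsf h&0&\Xi\end{pmatrix},$$

where

$$\mathsf g=(g,\ -\tau e/s,\ 0),\qquad\mathsf h=\begin{pmatrix}h\\-\tau e^T/s\\0\end{pmatrix},\qquad\Xi=\begin{pmatrix}0&0&1\\0&1/s&X_\tau/s\\1&Y_\tau/s&N\end{pmatrix}.$$

Now eliminate $\Xi$ instead. Its determinant is $(-s)^{-r}$. The equation $\Xi w=\mathsf h$ is solved by

$$w_3=h,\qquad w_2=-\tau e^T-X_\tau h,\qquad w_1=-Y_\tau w_2/s-Nh.$$

Comparison with (19) shows that $1-s\,\mathsf g\,\Xi^{-1}\mathsf h=\Lambda$. Hence

$$\mathcal D[K,f,\Gamma]=\Psi\Upsilon(-s)^{-r}\det\begin{pmatrix}\Lambda&\hat g\\s\hat h&K_0\end{pmatrix}.$$

Together with (20), this is (13). Theorem 1 is proved. ∎

## IV. Large matrices

Throughout this section $r$ and $k$ are fixed.

### A. The interior of the ellipse

**Theorem 2.** *For each $\delta>0$ there are constants $C,c>0$ with the following property. Suppose that $s\ge1/N$, that $|z_i-z_j|\ge1/N$ for $i\neq j$, and that every $z_l$ satisfies*

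$$\frac{(\operatorname{Re}z)^2}{(1+\tau)^2}+\frac{(\operatorname{Im}z)^2}{(1-\tau)^2}\le(1-\delta)N.\tag{23}$$

*Then, uniformly in $\tau$ and the $z_l$,*

$$\mathbf O=\det\!\Big[N-\frac{(Y-\tau X)(X-\tau Y)}{s^2}\Big]\,\mathbf O_\infty+O\big(N^Ce^{-cNs}\big),\tag{24}$$

*where*

$$\mathbf O_\infty=\mathbf F\,\det_{i,j\le k}\Big[\frac{\Theta(z_i,\bar z_j)}{\pi s}\,e^{(z_i\bar z_j-|z_i|^2)/s}\Big].$$

*Proof.* For $|t\tau|<1$, Mehler's formula reads

$$\sum_{m\ge0}t^m\frac{p_m(u)p_m(v)}{m!}=\frac1{\sqrt{1-t^2\tau^2}}\exp\frac{tuv-t^2\tau(u^2+v^2)/2}{1-t^2\tau^2}.\tag{25}$$

At $u=z$, $v=\bar z$, the derivative of the exponent with respect to $t$ is

$$\frac{(\operatorname{Re}z)^2}{(1+t\tau)^2}+\frac{(\operatorname{Im}z)^2}{(1-t\tau)^2}.$$

Put $t_0=1+\epsilon(1-|\tau|)$. For $1\le t\le t_0$ we have $1\pm t\tau\ge(1-\epsilon)(1\pm\tau)$, so the derivative is at most $(1-\delta)N/(1-\epsilon)^2$. Also $\log t_0\ge(1-\epsilon)(t_0-1)$. Choosing $\epsilon$ small in terms of $\delta$, we obtain

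$$\pi sW(z)\sum_{m\ge N-1}\frac{|p_m(z)|^2}{m!}\le\frac{t_0^{1-N}}{1-\epsilon}\exp\frac{(t_0-1)(1-\delta)N}{(1-\epsilon)^2}\le Ce^{-cNs}.$$

In (10), absorb $W(z_l)^{1/2}$ into row $l$ and column $l$. All entries of the determinant, and $\mathbf F$, are then bounded by a power of $N$. By the last estimate and the Cauchy–Schwarz inequality, we may replace $f$ by zero and $K$ by the series (25) at $t=1$, with the stated error.

The determinant now splits into two blocks. One is $\det\Gamma$, which is the first factor in (24). The other gives $\mathbf O_\infty$. ∎

### B. Weak non-Hermiticity

When $Ns$ is bounded, the borders of the determinant contribute at leading order. The same happens near the end of a thin ellipse. To describe both regimes, set

$$z_l=\tfrac12(1+\tau)\sqrt N\,E+\kappa\zeta_l,\qquad w_\gamma(\zeta)=\sqrt{\frac2{\pi\gamma}}\;e^{-2(\operatorname{Im}\zeta)^2/\gamma}.\tag{26}$$

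In this subsection $\mathbf F_\gamma$ and $\mathcal D_\gamma$ denote the objects of Sec. II C formed with $\zeta_l$ in place of $z_l$ and $\gamma$ in place of $s$. The matrices $X$ and $Y$ inside $\mathcal D_\gamma$ are formed in the same way.

**Theorem 3.** *Let $N\to\infty$ and $\tau\to1$ with $s/\kappa^2\to\gamma\in(0,\infty)$. Locally uniformly on distinct $\zeta_1,\dots,\zeta_k$,*

$$\kappa^{2k}\,\mathbf O\ \longrightarrow\ \mathbf F_\gamma\,\mathcal D_\gamma[K_*,f_*,\Gamma_*]\prod_{l=1}^kw_\gamma(\zeta_l)\tag{27}$$

*in each of the following two cases.*

*(a) Bulk. Here $|E|<2$ is fixed and $\kappa=N^{-1/2}$. With $\rho=\sqrt{1-E^2/4}$,*

$$K_*(u,v)=\int_{-\rho}^\rho e^{i\omega(u-v)-\gamma\omega^2/2}\,\frac{d\omega}{2\pi},\qquad f_*(\zeta)=\frac{e^{-\gamma\rho^2/4}}{\sqrt{2\pi}}\big(e^{i\rho\zeta},\,e^{-i\rho\zeta}\big),$$

$$\Gamma_*=\begin{pmatrix}\rho-i(X-Y)/\gamma&0\\0&\rho+i(X-Y)/\gamma\end{pmatrix}.$$

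*(b) Edge. Here $E=2$ and $\kappa=N^{-1/6}$. With $\mathcal A(\zeta)=e^{\gamma\zeta/4+\gamma^3/96}\operatorname{Ai}(\zeta+\gamma^2/16)$,*

$$K_*(u,v)=\int_0^\infty\mathcal A(u+\omega)\mathcal A(v+\omega)\,d\omega,\qquad f_*=\big(\mathcal A,\ \mathcal A'-\tfrac\gamma2\mathcal A\big),$$

$$\Gamma_*=\begin{pmatrix}1&(Y-X)/\gamma\\(X-Y)/\gamma&-(X+Y)/2\end{pmatrix}.$$

The two kernels $K_*$ are the known eigenvalue kernels of Refs. [12] and [13].

*Proof.* We first rewrite (10) exactly in the variables (26), and then take the two limits.

**1. Rescaling.** Put $\gamma_N=s/\kappa^2$. Let

$$\psi_m(t)=(2\pi)^{-1/4}(m!)^{-1/2}\mathrm{He}_m(t)\,e^{-t^2/4}$$

be the Hermite functions, and let $\hat\psi_m(t)=\psi_m(\sqrt NE+\kappa t)$. Comparison of generating functions shows that $p_m$ is the convolution of $\mathrm{He}_m$ with a Gaussian of variance $1-\tau$. Completing the square gives

$$(2\pi)^{-1/4}\,e^{-z^2/(2+2\tau)}\,\frac{p_m(z)}{\sqrt{m!}}=\mathcal G\hat\psi_m(\zeta),\tag{28}$$

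where

$$\mathcal GF(\zeta)=\sqrt{\frac\beta{2\pi b}}\int_{\mathbb R}F(t)\,e^{-(t-\beta\zeta)^2/2b}\,dt,\qquad\beta=\frac2{1+\tau}\to1,\qquad b=\frac{2\gamma_N}{(1+\tau)^2}\to\frac\gamma2.$$

The weight factorizes as

$$\kappa^2W(z)=\kappa(2\pi)^{-1/2}\big|e^{-z^2/(2+2\tau)}\big|^2\,w_{\gamma_N}(\zeta).$$

Under (26), $\Theta$ acquires a factor $\kappa^{2r}$, both $\xi$ and $\eta$ a factor $\kappa^{r-1}$, and $\mathbf F$ a factor $\kappa^{2r-2rk}$. Apply (8) with $U=\kappa^{1/2}\operatorname{diag}(N^{1/4},N^{-1/4})$. Then $\kappa^{2k}\mathbf O$ equals the right side of (27), with $\gamma_N$ in place of $\gamma$ and with the arguments

$$K_N(u,v)=\kappa\sum_{m<N}\mathcal G\hat\psi_m(u)\,\mathcal G\hat\psi_m(v),\qquad f_N=N^{1/4}\big(\tau\,\mathcal G\hat\psi_{N-1},\ \mathcal G\hat\psi_N\big),$$

$$\Gamma_N=\kappa\sqrt N\begin{pmatrix}1&E/2\\E/2&1\end{pmatrix}+\frac1{\gamma_N}\begin{pmatrix}0&X-\tau Y\\Y-\tau X&0\end{pmatrix}.\tag{29}$$

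**2. Hermite asymptotics.** Let $S_N(t,t')=\kappa\sum_{m<N}\hat\psi_m(t)\hat\psi_m(t')$. We use the following classical facts for real arguments [18,19].

- For $m\ge1$, $\sup|\psi_m|\le Cm^{-1/12}$.
- In case (a), $S_N(t,t')\to\sin\rho(t-t')/\pi(t-t')$. With $E=2\cos\vartheta$ and $\rho=\sin\vartheta$, there are real phases $\phi_N$ such that
$$N^{1/4}\hat\psi_{N-1+j}(t)=(\pi\rho)^{-1/2}\cos(\phi_N+j\vartheta-\rho t)+o(1),\qquad j=0,1.$$
The left side is bounded for $|t|\le cN$.
- In case (b), $S_N(t,t')\to\int_0^\infty\operatorname{Ai}(t+\omega)\operatorname{Ai}(t'+\omega)\,d\omega$ and $N^{1/12}\hat\psi_N(t)\to\operatorname{Ai}(t)$.

The identity $(\sum_{m<N}\psi_m^2)'=-\sqrt N\psi_N\psi_{N-1}$ and the first bound imply $S_N(t,t)\le C(1+|t|)$ in both cases. The Cauchy–Schwarz inequality then controls $S_N(t,t')$. The rescaled Hermite functions just listed are also bounded by $C(1+|t|)$.

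By dominated convergence, all these limits pass through $\mathcal G$, locally uniformly in complex arguments. The limit of $\mathcal G$ multiplies $e^{i\omega t}$ by $e^{-\gamma\omega^2/4}$ and sends $\operatorname{Ai}$ to $\mathcal A$. In particular $K_N\to K_*$.

**3. The bulk.** Let

$$U=\frac1{\sqrt{2\rho}}\begin{pmatrix}e^{-i\phi_N}&e^{i\phi_N}\\e^{-i(\phi_N+\vartheta)}&e^{i(\phi_N+\vartheta)}\end{pmatrix}.$$

Then $|\det U|=1$, $U^{-1}$ is bounded, and $f_N=Uf_*+o(1)$. For every value of $\phi_N$,

$$\rho\,UU^\dagger=\begin{pmatrix}1&E/2\\E/2&1\end{pmatrix},\qquad U\begin{pmatrix}-i&0\\0&i\end{pmatrix}U^\dagger=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

Hence $\Gamma_N=U\Gamma_*U^\dagger+o(1)$. Equation (8) removes $U$ and proves (a).

**4. The edge.** Put $n=N^{1/3}=\kappa\sqrt N=\kappa^{-2}$ and

$$U=\begin{pmatrix}0&n^{-1/2}\\n^{1/2}&-n^{1/2}\end{pmatrix},\qquad|\det U|=1.$$

Since $n(1-\tau)=\gamma_N/(1+\tau)$, Eq. (29) gives

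$$U\Gamma_NU^\dagger=\begin{pmatrix}1&(Y-\tau X)/\gamma_N\\(X-\tau Y)/\gamma_N&-(X+Y)/(1+\tau)\end{pmatrix}\longrightarrow\Gamma_*.$$

The first component of $Uf_N$ is $\mathcal A_N=N^{1/12}\mathcal G\hat\psi_N$, which tends to $\mathcal A$. Differentiating (28) and using $p_N'=Np_{N-1}$ shows that the second component is

$$\tau\mathcal A_N'-\frac{\gamma_N-\tau\kappa^2\zeta}{1+\tau}\,\mathcal A_N.$$

The $\mathcal A_N$ are entire and converge locally uniformly, so this tends to $\mathcal A'-\gamma\mathcal A/2$. Equation (8) now proves (b). ∎

## V. Summary and discussion of the results

### A. The off-diagonal overlap at finite N

For the correlator of Chalker and Mehlig, Theorem 1 gives a numerical determinant of order four. With $z_{12}=z_1-z_2$,

$$O(z_1,z_2)=-\frac{sW(z_1)W(z_2)}{|z_{12}|^4}\det\begin{pmatrix}-sK(z_1,\bar z_1)&-(s+|z_{12}|^2)K(z_2,\bar z_1)&f_1(\bar z_1)&f_2(\bar z_1)\\-sK(z_1,\bar z_2)&-sK(z_2,\bar z_2)&f_1(\bar z_2)&f_2(\bar z_2)\\f_1(z_1)&f_1(z_2)&1&(z_1-\tau\bar z_2)/s\\f_2(z_1)&f_2(z_2)&(\bar z_2-\tau z_1)/s&N\end{pmatrix}.\tag{30}$$

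The case $N=2$ provides a check. There Lemma 1 gives $O(z_1,z_2)=-sW(z_1)W(z_2)$, so the determinant must equal $|z_{12}|^4$. Direct expansion at $z_1=0$ and real $z_2$ confirms this.

### B. Strong non-Hermiticity

Ref. [2] uses entries of variance $1/N$, for which the off-diagonal density is $NO(\sqrt Nz_1,\sqrt Nz_2)$. Under the hypotheses of Theorem 2, and up to an error $O(N^Ce^{-cNs})$, this equals

$$-\frac{(1-\tau^2)^2-(1+\tau^2)z_1\bar z_2+\tau(z_1^2+\bar z_2^2)}{\pi^2(1-\tau^2)\,|z_{12}|^4}\left[1-(1+\varrho)e^{-\varrho}\right],\qquad\varrho=\frac{N|z_{12}|^2}{s}.\tag{31}$$

For $\varrho\to\infty$ this is the perturbative expression of Ref. [2], except that the factor $(1-\tau)^2$ printed in the preprint must be replaced by $(1-\tau^2)^{-1}$ (compare also [9]). The error is smaller than any power of $N$ as soon as $N(1-\tau^2)\gg\log N$.

For general $r$, the numerator of (31) is replaced by the $r\times r$ determinant in (24). The remaining factor $\mathbf O_\infty$ does not depend on $N$, and depends on $\tau$ only through $s$. For example, take $r=k=2$ and $i_a=j_a=a$. In the units of Eq. (1), with $\varrho=|z_{12}|^2/s$,

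$$\mathbf O_\infty=\frac1{\pi^2\varrho^2}\begin{pmatrix}1+\varrho^2-e^{-\varrho}&\varrho\\\varrho&1-e^{-\varrho}\end{pmatrix}.$$

At $\tau=0$ the diagonal entries reproduce the microscopic results of Bourgade and Dubach [3] for $O_{11}O_{22}$ and $|O_{12}|^2$.

### C. Weak non-Hermiticity

In the bulk, write $K_*(u,v)=\mathcal K(u-v)$. Put $d=\zeta_1-\bar\zeta_2$ and

$$\mathcal K_d(u)=\mathcal K(u)+\frac{e^{-\gamma\rho^2/2}}{2\pi}\left(\frac{e^{i\rho u}}{\gamma\rho-id}+\frac{e^{-i\rho u}}{\gamma\rho+id}\right).$$

Eliminating $\Gamma_*$ from (27) gives the limit of $N^{-2}O(z_1,z_2)$:

$$\begin{aligned}O_*(\zeta_1,\zeta_2)={}&-\gamma\,w_\gamma(\zeta_1)w_\gamma(\zeta_2)\,\frac{\gamma^2\rho^2+d^2}{|\zeta_{12}|^4}\\&\times\Big\{\mathcal K_d(\zeta_1-\bar\zeta_1)\,\mathcal K_d(\zeta_2-\bar\zeta_2)-\mathcal K_d(d)\Big[\mathcal K_d(-\bar d)+\frac{|\zeta_{12}|^2}\gamma\,\mathcal K(\bar d)\Big]\Big\}.\end{aligned}\tag{32}$$

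The singularities at $d=\pm i\gamma\rho$ are removable.

Let $x=\operatorname{Re}\zeta_{12}\to\infty$ with the imaginary parts fixed. Integration by parts gives $\mathcal K(\bar d)=O(x^{-1})$ and $\mathcal K_d(d)=O(x^{-2})$. Hence

$$O_*(\zeta_1,\zeta_2)=-\frac{\gamma\,n_*(\zeta_1)\,n_*(\zeta_2)}{x^2}\left[1+O(x^{-1})\right],$$

where $n_*(\zeta)=w_\gamma(\zeta)\mathcal K(\zeta-\bar\zeta)$ is the limiting eigenvalue density. The correlation thus decays as the inverse square of the distance, in contrast with the inverse fourth power found on the microscopic scale at fixed $\tau$.

For $r=k=1$, an integration by parts reduces the bulk limit to

$$w_\gamma(\zeta)\int_{-\rho}^\rho\left[1+\gamma(\rho^2-\omega^2)\right]e^{-2\omega\operatorname{Im}\zeta-\gamma\omega^2/2}\,\frac{d\omega}{2\pi},$$

in agreement with Corollary 2.11 of Ref. [10].

### D. Sensitivity to perturbations

Perturb $J$ to $J+\theta J'$, where $J'$ is an independent matrix from the same ensemble. Given $J$, the eigenvalue velocities $\dot\lambda_\alpha=\langle L_\alpha|J'|R_\alpha\rangle$ are Gaussian, with

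$$\langle\dot\lambda_\alpha\overline{\dot\lambda_\beta}\rangle_{J'}=O_{\alpha\beta},\qquad\langle\dot\lambda_\alpha\dot\lambda_\beta\rangle_{J'}=\tau\delta_{\alpha\beta}.$$

By Wick's theorem, the average of $\prod_a\dot\lambda_{i_a}\overline{\dot\lambda_{j_a}}$ on $J'$ is $\sum_\mu\mathcal O_{\mu\mu}$. The trace of (10) therefore gives the densities of all these multilinear velocity moments.

## VI. Conclusions

The multilinear eigenvector correlators of Girko's ensemble are given, for every $N$ and $-1<\tau<1$, by the determinant (10). The size of the matrix enters only through the eigenvalue kernel, two Hermite polynomials and one block of $\Gamma$. For this reason the limits in the interior of the ellipse and in both weakly non-Hermitian regimes follow from classical asymptotics.

The results concern averages in the complex Gaussian ensemble. Distributions of overlaps, correlators in which a projection is repeated, and non-Gaussian entries have not been treated.
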